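# Minimax-Optimal Co-optimization of Center and Radius in Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

The CoCP method of Su, Zhou and Luo learns a center $m(x)$ and a radius $h(x)$. It has asymptotic conditional coverage and optimal length provided both are estimated consistently. We replace its initialization by a pairwise comparison of radii and prove a finite-sample oracle inequality that needs neither this proviso nor unimodality. The complexity of the radius enters with the usual exponent $1/2$. The complexity of the center enters with a better exponent, at least $2/3$ for a regular interior interval. If the shortest conditional interval is regular, with an $a$-Hölder center and a $b$-Hölder radius on $[0,1]^d$, and the density is $s$-Hölder near its endpoints, the conditional coverage and length errors are of order
$$n^{-b/(2b+d)}+n^{-2a/((2+1/s)a+d)}.$$
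No regularity in $x$ is required of the conditional law itself. The rate is minimax optimal among interval-valued rules, even when only coverage is scored. It is attained adaptively in polynomial time up to a logarithmic factor.

## 1 Introduction

Split conformal prediction [2, 3] guarantees marginal coverage for any fitted interval. Conditional coverage requires assumptions [4], and under skewness short length requires moving away from the equal-tailed intervals of conformalized quantile regression (CQR) [5].

The natural target is the shortest conditional interval $C^*(x)=[m^*(x)-h^*(x),\,m^*(x)+h^*(x)]$. Su, Zhou and Luo [1] learn it by alternating between the center and the radius. Their main result (Theorem 2 there) gives asymptotic conditional coverage and optimal length for unimodal laws. It assumes that the fitted center and radius are consistent and that the calibration scores are regular. They also observe that coverage has zero derivative in the center at an interior optimum. This suggests that a hard-to-learn center could be cheap, but exploiting it requires learning the radius before the center is known.

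Our starting point is that two radii can be compared without a center estimate. No interval shorter than $C^*$ reaches the nominal mass, and some interval of every greater length does. One can therefore test whether the *average* of two radii is long enough, using the best available center. Maximizing over centers adds noise. However, a center can add much noise only by being far from $m^*$, and then it loses coverage.

We use this comparison to initialize one round of center and radius updates, followed by conformal calibration. Our contributions are: (1) **Oracle inequality.** For arbitrary finite classes, we bound the coverage and length errors with a separate exponent for each class (Theorem 2). All conclusions of [1, Theorem 2] follow for the new procedure without the consistency, calibration and unimodality assumptions (Corollary 1). (2) **Minimax rates.** We determine the exact rate when center and radius have different smoothness, for interior and boundary intervals (Theorem 3). (3) **Adaptation.** One polynomial-time procedure attains these rates up to a logarithmic factor (Proposition 3).

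## 2 Related Work

Shortest conditional regions are usually extracted from an estimated conditional distribution or density [6–10]. The sharpest rates we know of are due to Ohn [11]. For a density that is $a$-Hölder jointly in $(x,y)$, he obtains the uniform coverage rate $(\log n/n)^{a/(2a+d)}$ for highest-density sets, with a matching lower bound among procedures of controlled volume. Localized conformal prediction has the same exponent when the law of the score is $a$-Hölder in $x$ [12]. Bounds for CQR are driven by the errors of the two fitted quantiles [13]. In all these results, roughness of the location is paid for at first order. Our results concern intervals and errors averaged over $x$. In that setting they require smoothness of only two functions, and they are polynomially faster whenever the radius is smoother than the center.

Among direct methods, Le Bars and Humbert [14] compete with the best marginally valid interval of constant width. Their excess-length bound is at best of order $\sqrt{\log|\mathcal M|/n}$ for a finite class $\mathcal M$ of centers. Braun, Jordan and Bach [15] alternate between volume minimization and conditional quantile estimation. The shortest interval is not elicitable in general [16], which motivates comparing candidates in pairs.

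Several of our ingredients are classical. Without covariates, the length of the shortest half converges at rate $n^{-1/2}$ [17] and its center at rate $n^{-1/3}$ [18]. Second-order effects of a nuisance function are familiar from variance estimation [19] and orthogonal learning [20]. Minimizing the worst outcome of pairwise tests follows [21, 22], and margin-based localization follows [23]. The smoothed center update and the normalized calibration score come from [1].

## 3 The Geometry of Radius Comparisons

Let $(X,Y)\sim P$, with $Y\in\mathbb R$ having a bounded conditional density $f(\cdot\mid x)$. Put $\tau=1-\alpha\in(0,1)$ and
$$\Gamma(m,h;x)=\mathbb P(|Y-m|\le h\mid X=x).$$
Let $(m^*(x),h^*(x))$ be a measurable choice of a shortest interval of mass $\tau$. The **deficit** of a center is
$$g(m;x)=\tau-\Gamma(m,h^*(x);x)\ge0 .$$
Write $\langle u\rangle=\min(|u|,1)$. For a function $u$, write $\|u\|=\mathbb E\langle u(X)\rangle$. Such expectations are over a fresh $X$, with the data held fixed. For functions $m$ and $h$, set
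$$G(m)=\mathbb E\,g(m(X);X),\qquad \mathcal E(m,h)=G(m)+\|h-h^*\|.$$

**Assumption 1 (Density regularity).** There are $B\ge1$ and $\lambda\in(0,1]$ such that $\mathbb Eh^*(X)\le B$ and, for almost every $x$:

- **(D1)** $f(\cdot\mid x)\le B$;
- **(D2)** if $g(m;x)<\lambda$, then $|\Gamma(m,h;x)-\Gamma(m,h^*(x);x)|\ge\lambda\langle h-h^*(x)\rangle$ for all $h\ge0$.

Condition (D2) says that the mass of a nearly optimal interval responds to a change of radius. It allows several modes, non-unique shortest intervals, and intervals touching the boundary of the support. Lemma 2 gives sufficient conditions.

**Midpoint comparison.** Let $\mathbf 1_{m,h}(x,y)=\mathbf 1\{|y-m(x)|\le h(x)\}$. Fix a reference pair $(m^\circ,h^\circ)$. For a competitor $(m,h)$, put $\bar h=(h+h^\circ)/2$ and
$$\psi_{m,h}=\mathbf 1\{h>h^\circ\}(\mathbf 1_{m^\circ,\bar h}-\tau)-\mathbf 1\{h<h^\circ\}(\mathbf 1_{m,\bar h}-\tau).\tag{1}$$
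At each $x$, the shorter of the two intervals supplies the center.

**Proposition 1 (Midpoint separation).** *Under Assumption 1, with all functions evaluated at $x$,*
$$\mathbb E[\psi_{m,h}\mid X=x]\ge\frac\lambda4\langle h-h^*\rangle+\frac12\,g(m)\mathbf 1\{h<h^\circ\}-2g(m^\circ)-4B\langle h^\circ-h^*\rangle .$$

The first term identifies the radius. The second is active exactly where $m$ enters (1), and it will absorb the fluctuations caused by searching over centers.

## 4 Co-optimizing Center and Radius via Pairwise Comparison

Let $\mathcal M$ be a finite class of centers and $\mathcal H$ a finite class of positive radii. Let $P_n$ be the empirical mean over a sample $\mathcal D$ of size $n$, and let $\beta\ge0$ be a temperature. The routine $\mathrm{Fit}(\mathcal M,\mathcal H,\beta;\mathcal D)$ returns a pair $(\tilde m,\tilde h)$ in two steps.

**Radius update.** Let $\omega=1$ if $\beta=0$, and $\omega=\langle h-h'\rangle$ if $\beta>0$. Define
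$$A(h,h')=\max_{m\in\mathcal M}P_n\big[\omega\,\mathbf 1\{h>h'\}(\mathbf 1_{m,(h+h')/2}-\tau)\big],\qquad T(h,h')=A(h,h')-A(h',h),$$
and choose
$$\tilde h\in\arg\min_{h\in\mathcal H}\max_{h'\in\mathcal H}T(h,h').$$

**Center update.** Fix $K\in L^1\cap L^2$ with $\int K=1$, and put $K_\beta=\beta^{-1}K(\cdot/\beta)$. Let
$$W^0_{m,h}=\mathbf 1_{m,h},\qquad W^\beta_{m,h}(x,y)=\int_{m(x)-h(x)}^{m(x)+h(x)}K_\beta(u-y)\,du\quad(\beta>0).$$
Choose $\tilde m\in\arg\max_{m\in\mathcal M}P_nW^\beta_{m,\tilde h}$.

We say that $K$ has *order $s$* if $\int|z|^s|K(z)|dz<\infty$ and $\int z^jK(z)dz=0$ for all integers $1\le j<s$. The logistic kernel of [1] has every order $s\le2$. A Schwartz kernel whose Fourier transform equals one near the origin has every order.

**Algorithm 1.** The input is a list of classes $(\mathcal M_j,\mathcal H_j)_{j\le J}$ and four samples $\mathcal D_1,\dots,\mathcal D_4$, each of size $n\ge2$. Let $\mathcal B=\{0\}\cup\{2^{-k}:0\le k\le\lceil\log_2n\rceil\}$ and $N=J|\mathcal B|$.

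1. For each $j\le J$ and $\beta\in\mathcal B$, let $m_{j\beta}$ be the center returned by $\mathrm{Fit}(\mathcal M_j,\mathcal H_j,\beta;\mathcal D_1)$.
2. Let $h_{j\beta}$ be the radius returned by $\mathrm{Fit}(\{m_{j\beta}\},\mathcal H_j,0;\mathcal D_2)$.
3. Let $(\hat m,\hat h)=\mathrm{Fit}(\{m_{j\beta}\}_{j,\beta},\{h_{j\beta}\}_{j,\beta},0;\mathcal D_3)$.
4. Let $\hat q$ be the $\lceil(n+1)\tau\rceil$-th smallest of the scores $|Y_i-\hat m(X_i)|/\hat h(X_i)$ on $\mathcal D_4$, or $+\infty$ if this rank exceeds $n$.
5. Return $\widehat C(x)=[\hat m(x)-\hat q\hat h(x),\ \hat m(x)+\hat q\hat h(x)]$.

The algorithm uses none of the constants in our assumptions.

## 5 Theoretical Properties

We first recall marginal validity, then state the oracle inequality, and finally give the minimax rates. Observations are i.i.d. throughout. Upper bounds are proved in Appendix A and lower bounds in Appendix B.

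**Theorem 1 (Marginal coverage [2, 3]).** *For every distribution, $\mathbb P(Y\in\widehat C(X))\ge1-\alpha$.*

This is the standard split conformal guarantee, since $(\hat m,\hat h)$ does not depend on $\mathcal D_4$.

### 5.1 An Oracle Inequality for Conditional Coverage and Length

Let $\hat c(x)=\mathbb P(Y\in\widehat C(x)\mid X=x,\text{data})$. The coverage error and the length error are
$$\mathrm{CE}=\mathbb E_X|\hat c(X)-\tau|,\qquad \mathrm{LE}=\|\mathrm{Len}(\widehat C)-\mathrm{Len}(C^*)\| .$$
The truncation in LE makes tail conditions unnecessary.

**Assumption 2 (Center regularity).** One of the following holds for almost every $x$.

- **(M)** For some $\kappa\ge1$, $g(m;x)\ge\lambda\langle m-m^*(x)\rangle^\kappa$ for all $m$. Set $\gamma=2\kappa-1$.
- **(S)** Condition (M) holds with $\kappa=2$. For some $s\ge1$, the density $f(\cdot\mid x)$ is $s$-Hölder with norm at most $B$ within distance $\lambda$ of each endpoint of $C^*(x)$, and $K$ has order $s$. Set $\gamma=2+1/s$.

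Here "$s$-Hölder with norm at most $B$" means that the derivatives up to order $\lceil s\rceil-1$ are bounded by $B$, and that those of top order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $B$. A unimodal density with nonzero slopes at the two endpoints has $\kappa=2$. The exponential law has $\kappa=1$.

Set $p=\kappa/\gamma$ under Assumption 2, and $p=1/2$ without it:

| Regime | None | (M), $\kappa=2$ | (S) | (M), $\kappa=1$ |
|---|---|---|---|---|
| $p$ | $1/2$ | $2/3$ | $2s/(2s+1)$ | $1$ |

**Proposition 2 (One fit).** *Let Assumption 1 hold and $t\ge1$. Put $v_M=\log|\mathcal M|/n$, $v_H=(\log|\mathcal H|+t)/n$ and $\mathcal E^\circ=\min_{\mathcal M\times\mathcal H}\mathcal E$. Each of the following holds with probability at least $1-e^{-t}$.*

*(a) If $\beta=0$, then $\mathcal E(\tilde m,\tilde h)\le C(\mathcal E^\circ+\sqrt{v_H}+v_M^{p_0})$. Here $p_0=1/2$ is always allowed, and $p_0=\kappa/(2\kappa-1)$ is allowed under (M).*

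*(b) If $0<\beta\le1$ and (S) holds, then $G(\tilde m)\le C(\mathcal E^\circ+\beta^{2s}+(v_M+v_H)/\beta)$.*

**Theorem 2 (Finite-sample conditional coverage and length).** *Under Assumption 1, for every $t\ge1$, with probability at least $1-e^{-t}$,*
$$\langle\hat q-1\rangle+\mathrm{CE}+\mathrm{LE}\le C\min_{j\le J}\left\{\min_{\mathcal M_j\times\mathcal H_j}\mathcal E+\sqrt{\frac{\log|\mathcal H_j|}{n}}+\Big(\frac{\log|\mathcal M_j|}{n}\Big)^{p}\right\}+C\sqrt{\frac{\log N+t}{n}} .$$
*The constant depends only on $\alpha,B,\lambda,\kappa,s$ and $K$.*

The center is discounted in both of its terms. Its complexity has exponent $p>1/2$ under Assumption 2. Its approximation error is measured by $G$, which is quadratic in $m-m^*$ for a regular interior interval. The classes and the covariate space are arbitrary. For instance, a network architecture with weights stored in $D$ bits is a class with $\log|\mathcal M|\le D\log2$.

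**Corollary 1 (No consistency assumption).** *Let $X\in\mathbb R^d$. There are classes $(\mathcal M,\mathcal H)$, depending only on $n$ and $d$, with the following property. Suppose that $f$ is uniformly bounded and $\mathbb E|Y|<\infty$. Suppose also that, for almost every $x$, the shortest interval is unique and $f(\cdot\mid x)$ is bounded away from zero near at least one of its endpoints. Then:*

*(i) $\hat q\to1$ in probability;*

*(ii) there are data-dependent sets $\Lambda_n$ with $P_X(\Lambda_n)\to1$ and $\sup_{x\in\Lambda_n}|\hat c(x)-\tau|\to0$ in probability;*

*(iii) $\mathrm{Len}(\widehat C(X))/\mathrm{Len}(C^*(X))\to1$ in probability.*

These are the conclusions of [1, Theorem 2]. The hypotheses follow from Assumption 1 of that paper alone.

### 5.2 Minimax Rates

Let $\Sigma(a,B)$ be the set of $a$-Hölder functions on $[0,1]^d$ with norm at most $B$. Fix $a,b>0$ and one regime of Assumption 2. Let $\mathcal P$ consist of all laws on $[0,1]^d\times\mathbb R$ that satisfy Assumptions 1 and 2 together with
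$$m^*\in\Sigma(a,B),\qquad h^*\in\Sigma(b,B),\qquad g(m;x)\le B\langle m-m^*(x)\rangle^\kappa .$$
The law of $X$ is arbitrary, and $x\mapsto f(\cdot\mid x)$ need not be continuous. Put
$$\rho_n=n^{-b/(2b+d)}+n^{-\kappa a/(\gamma a+d)} .$$
We also consider a one-sided loss, which charges only undercoverage and excess length:
$$\mathrm{OS}=\mathbb E_X\big[(\tau-\hat c(X))_++\langle(\mathrm{Len}(\widehat C(X))-\mathrm{Len}(C^*(X)))_+\rangle\big]\le\mathrm{CE}+\mathrm{LE}.$$

**Theorem 3 (Minimax rate).**

*(i) With suitable classes, Algorithm 1 satisfies $\sup_{P\in\mathcal P}\mathbb E[\mathrm{CE}+\mathrm{LE}]\le C\rho_n$.*

*(ii) Let $\alpha<1/2$, and suppose that $\kappa\ge3/2$ or $a\le b$. Let $\lambda$ be small enough and $B$ large enough, independently of $n$. Then every interval-valued rule based on $4n$ observations satisfies*
$$\sup_{P\in\mathcal P}\mathbb E[\mathrm{CE}]\ge c\rho_n\qquad\text{and}\qquad\sup_{P\in\mathcal P}\mathbb E[\mathrm{OS}]\ge c\rho_n .$$
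*Both bounds hold already for uniform $X$ and unimodal conditional densities. The constants $c,C>0$ do not depend on $n$.*

The first bound in (ii) puts no restriction on length. Over $\mathcal P$, giving up efficiency therefore cannot improve the coverage rate of an interval.

**Proposition 3 (Adaptation in polynomial time).** *Fix $d$ and an integer $\bar a$. One list of classes, depending only on $(n,d,\bar a)$, gives*
$$\sup_{P\in\mathcal P}\mathbb E[\mathrm{CE}+\mathrm{LE}]\le C\rho_{n/\log n}$$
*for all $a,b\le\bar a$ and all regimes and constants of Assumptions 1 and 2. With this list, Algorithm 1 uses $n^{O(1)}$ arithmetic operations and evaluations of the antiderivative of $K$. The exponent depends only on $d$ and $\bar a$.*

**Remark 1 (When the center is free).** The radius term dominates $\rho_n$ exactly when $d/a\le2\kappa-\gamma+\kappa d/b$. In particular, it dominates when $a\ge b/\kappa$. In regime (S), the center may be half as smooth as the radius without affecting the rate.

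**Remark 2 (Comparison with first-order rates).** Let $Y=\mu(X)+\sigma(X)\varepsilon$, with $\varepsilon$ independent of $X$ and satisfying Assumption 1 and (S). Let $\mu$ be $a$-Hölder, and let $\sigma$ be positive and $b$-Hölder with $b>a$. In general the conditional density and all conditional quantiles are only $a$-Hölder in $x$, so first-order bounds have exponent $a/(2a+d)$. Both exponents in $\rho_n$ are strictly larger. For $(a,b,d)=(1,2,4)$, the rate improves from $n^{-1/6}$ to $n^{-1/4}$. Over the whole of $\mathcal P$, the construction in Appendix B shows that the conditional law cannot even be estimated uniformly consistently.

## 6 Conclusions

Comparing radii at their midpoint turns center–radius co-optimization into a procedure with end-to-end guarantees. The cost of the center is of higher order, and the resulting rate is minimax optimal.

The results have limits. They concern Algorithm 1 with exact optimization, and say nothing about gradient training of the original CoCP networks. The errors are averaged over $x$. The lower bound leaves open the case $\kappa<3/2$ with $a>b$. We report no experiments.

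## Appendix A. Proofs of the Upper Bounds

### A.1 Standing Notation

Put $L=2B$, $h_0=\tau/L$, $\Delta=h-h^*$ and $\Delta^\circ=h^\circ-h^*$. We omit $x$ in pointwise statements. Constants $c,C$ may change from line to line.

"With high probability" means with probability at least $1-Ce^{-t}$. Since $t\ge1$, this prefactor can be removed by enlarging the constants in the bounds.

We use Bernstein's inequality with a union bound. If $\mathcal U$ is a finite family of functions bounded by a constant and $v\ge(\log|\mathcal U|+t)/n$, then with high probability
$$|(P_n-P)u|\le C\big(\sqrt{v\,Pu^2}+v\big)\qquad\text{for all }u\in\mathcal U.\tag{A.1}$$

### A.2 Auxiliary Lemmas

**Lemma 1.** *Under (D1), $h^*\ge h_0$ and*
$$|\Gamma(m,h)-\Gamma(m,h')|\le L\langle h-h'\rangle,\qquad\mathbb E\big[|\mathbf 1_{m,h}-\mathbf 1_{m',h}|\mid x\big]\le L\langle m-m'\rangle.\tag{A.2}$$
*If (D2) also holds, then*
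$$\Gamma(m,h)-\tau\ge\lambda\langle\Delta\rangle-2g(m)\qquad\text{for }h\ge h^*,\tag{A.3}$$
$$\tau-\Gamma(m,h)\ge\max\{g(m),\lambda\langle\Delta\rangle\}\qquad\text{for }h\le h^*.\tag{A.4}$$

*Proof.* A set of length $\ell$ has mass at most $\min(B\ell,1)$, which gives the first claims. If $g(m)<\lambda$, then (A.3) and (A.4) follow from (D2) and $\Gamma(m,h^*)=\tau-g(m)$. Suppose $g(m)\ge\lambda$. Monotonicity in $h$ gives $\Gamma-\tau\ge-g\ge\lambda-2g$ for $h\ge h^*$, and $\tau-\Gamma\ge g\ge\lambda$ for $h\le h^*$. ∎

**Lemma 2.** *Fix $x$.*

*(a) If $f\ge c$ on an interval and $f=0$ elsewhere, then (D2) holds with $\lambda=\min(c,\alpha,\tau/2)$.*

*(b) If the shortest interval is unique and $f$ is bounded away from zero near one of its endpoints, then (D2) holds for some $\lambda>0$.*

*Proof.* (a) When $0<\Gamma(m,h)<1$, one endpoint lies in the support, so $\partial_h\Gamma\ge c$ almost everywhere on this range. If $g(m)<\lambda$, then $\Gamma(m,h^*)\in[\tau/2,\tau]$. Hence $|\Gamma(m,h)-\Gamma(m,h^*)|\ge\min(c|\Delta|,\alpha,\tau/2)$.

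(b) Let $f\ge c$ within distance $2r$ of the endpoint, where $r\le\min(h^*,1)$. The function $g$ is continuous, vanishes only at $m^*$, and tends to $\tau$ at infinity. For small $\lambda$, the condition $g(m)<\lambda$ therefore forces $|m-m^*|\le r$. Then $|\Gamma(m,h)-\Gamma(m,h^*)|\ge c\min(|\Delta|,r)\ge cr\langle\Delta\rangle$. ∎

**Lemma 3 (Calibration).** *Let Assumption 1 hold, where $\lambda$ may be a measurable function $\lambda(x)\in(0,1]$, and put $\bar\lambda=\mathbb E\lambda(X)$. Given $(\hat m,\hat h)$, with high probability*
$$\langle\hat q-1\rangle+\mathrm{CE}+\mathrm{LE}\le C\big(\mathcal E(\hat m,\hat h)+\sqrt{t/n}\big),$$
*where $C$ depends only on $\alpha,B,\bar\lambda$.*

*Proof.* Write $\mathcal E=\mathcal E(\hat m,\hat h)$ and $u=(2L\mathcal E+\sqrt{t/n}+2/n)/(\bar\lambda h_0)$. If $u>1/2$, the claim is trivial because its left side is at most $3$.

Otherwise, let $F(q)=\mathbb E\,\Gamma(\hat m,q\hat h)$ be the distribution function of the score. For $q\le2$, replacing $\hat h$ by $h^*$ changes $F(q)$ by at most $2L\|\hat h-h^*\|$. Since $\langle uh^*\rangle\ge uh_0$, (A.3) and (A.4) give
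$$F(1+u)\ge\tau+\sqrt{t/n}+2/n,\qquad F(1-u)\le\tau-\sqrt{t/n}-2/n.$$
By Hoeffding's inequality, with high probability at least $n\tau+2$ scores are at most $1+u$, and fewer than $n\tau$ are at most $1-u$. Since $n\tau\le\lceil(n+1)\tau\rceil\le n\tau+2$, we get $|\hat q-1|\le u$. Consequently
$$\|\hat q\hat h-h^*\|\le2\|\hat h-h^*\|+u\,\mathbb Eh^*.$$
Finally, $\mathrm{LE}\le2\|\hat q\hat h-h^*\|$, and $\mathrm{CE}\le G(\hat m)+L\|\hat q\hat h-h^*\|$ by (A.2). ∎

### A.3 Proof of Proposition 1

Let $\Psi$ denote the conditional mean of $\psi_{m,h}$. The point $(h+h^*)/2$ is within $|\Delta^\circ|/2$ of $\bar h$, and $\langle\Delta/2\rangle\ge\langle\Delta\rangle/2$.

**Case $h>h^\circ$.** Here $\Psi=\Gamma(m^\circ,\bar h)-\tau$. If $h\ge h^*$, apply (A.3) at $(h+h^*)/2$ and then (A.2):
$$\Psi\ge\tfrac\lambda2\langle\Delta\rangle-2g(m^\circ)-L\langle\Delta^\circ\rangle .$$
If $h<h^*$, then $\langle\Delta\rangle\le\langle\Delta^\circ\rangle$ and $\Psi\ge\Gamma(m^\circ,h^\circ)-\tau\ge-g(m^\circ)-L\langle\Delta^\circ\rangle$. Each bound implies the claim, since $\lambda\le1\le L$.

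**Case $h<h^\circ$.** Here
$$\Psi=\tau-\Gamma(m,\bar h)\ge\tau-\Gamma(m,h^\circ)\ge g(m)-L\langle\Delta^\circ\rangle .$$
If $h>h^*$, this suffices because $\langle\Delta\rangle\le\langle\Delta^\circ\rangle$. If $h\le h^*$, then (A.4) at $(h+h^*)/2$ and (A.2) also give $\Psi\ge\frac\lambda2\langle\Delta\rangle-L\langle\Delta^\circ\rangle$. Average the two bounds.

**Case $h=h^\circ$.** Here $\Psi=0$ and $\Delta=\Delta^\circ$, so the claim holds. ∎

### A.4 Proof of Proposition 2

We may assume $v_M,v_H\le1$, since $\mathcal E\le2$. Put $v=v_M+v_H$, and let $(m^\circ,h^\circ)$ attain $\mathcal E^\circ$.

**A reduction.** Use $m^\circ$ in $A(h,h^\circ)$ and a maximizer in $A(h^\circ,h)$. This gives
$$T(h,h^\circ)\ge\min_{m\in\mathcal M}P_n[\omega\psi_{m,h}].$$
Suppose that the right side is at least $D(h)-\epsilon$ for all $h$, where $D\ge0$. By antisymmetry of $T$, we have $\max_{h'}T(h^\circ,h')\le\epsilon$. The definition of $\tilde h$ gives $T(\tilde h,h^\circ)\le\epsilon$, and hence
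$$D(\tilde h)\le2\epsilon.\tag{A.5}$$

**Part (a): the radius.** Decompose
$$\psi_{m,h}=\psi_{m^*,h}-V_{m,h},\qquad V_{m,h}=\mathbf 1\{h<h^\circ\}(\mathbf 1_{m,\bar h}-\mathbf 1_{m^*,\bar h}).$$
The first term is indexed by $h$ alone. By (A.1), its deviations are at most $C\sqrt{v_H}$.

For the second term, put $G'=\mathbb E[g(m)\mathbf 1\{h<h^\circ\}]$. Under (M), (A.2) and Jensen's inequality give
$$PV_{m,h}^2\le L\,\mathbb E[\langle m-m^*\rangle\mathbf 1\{h<h^\circ\}]\le C(G')^{1/\kappa}.$$
By (A.1) and Young's inequality with exponents $2\kappa$ and $2\kappa/(2\kappa-1)$, simultaneously for all $(m,h)$,
$$|(P_n-P)V_{m,h}|\le\tfrac12G'+Cv^{p_0}.\tag{A.6}$$
For $p_0=1/2$, this holds without (M), because $PV_{m,h}^2\le1$.

The term $G'/2$ is cancelled by the second term of Proposition 1. Since $v^{p_0}\le v_M^{p_0}+\sqrt{v_H}$, we obtain
$$P_n\psi_{m,h}\ge\tfrac\lambda4\|h-h^*\|-Cr,\qquad r=\mathcal E^\circ+\sqrt{v_H}+v_M^{p_0}.\tag{A.7}$$
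Now (A.5) gives $\|\tilde h-h^*\|\le Cr$.

**Part (a): the center.** By (A.2), the function $\mathbf 1_{m,h}-\mathbf 1_{m^*,h}$ has mean within $2L\|h-h^*\|$ of $-G(m)$. The argument for (A.6), without the indicator $\mathbf 1\{h<h^\circ\}$, gives for all $(m,h)$
$$\big|P_n(\mathbf 1_{m,h}-\mathbf 1_{m^*,h})+G(m)\big|\le\tfrac12G(m)+2L\|h-h^*\|+Cv^{p_0}.$$
Since $P_n\mathbf 1_{\tilde m,\tilde h}\ge P_n\mathbf 1_{m^\circ,\tilde h}$, it follows that
$$G(\tilde m)\le3G(m^\circ)+8L\|\tilde h-h^*\|+Cv^{p_0}.\tag{A.8}$$
This proves (a).

**Part (b): the radius.** Now $\omega=\langle h-h^\circ\rangle$, and $\langle\Delta\rangle\ge\omega-\langle\Delta^\circ\rangle$. Multiplying Proposition 1 by $\omega\le1$ gives
$$P[\omega\psi_{m,h}]\ge\tfrac\lambda4\mathbb E\omega^2-3L\mathcal E^\circ .$$
Also $P(\omega\psi_{m,h})^2\le\mathbb E\omega^2$. By (A.1), $P_n[\omega\psi_{m,h}]\ge\frac\lambda8\mathbb E\omega^2-C(\mathcal E^\circ+v)$ for all $(m,h)$. Then (A.5) yields
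$$\mathbb E\langle\tilde h-h^*\rangle^2\le2\mathbb E\langle\tilde h-h^\circ\rangle^2+2\|\Delta^\circ\|\le C(\mathcal E^\circ+v).\tag{A.9}$$

**Part (b): bias of the center criterion.** Let $U_{m,h}=W^\beta_{m,h}-W^\beta_{m^*,h}$ and $R=\mathbb E[U_{m,h}\mid x]+g(m)$. We claim that
$$|R|\le\tfrac14g(m)+C(\beta^{2s}+\langle\Delta\rangle^2).\tag{A.10}$$
Since $\mathbb E[W^\beta_{m,h}\mid x]=\int K(z)\Gamma(m-\beta z,h)\,dz$, (A.2) gives the crude bound $|R|\le C(\beta+\langle\Delta\rangle)$.

If $|\Delta|>\lambda/4$, the crude bound is at most $C\langle\Delta\rangle^2$. If $|m-m^*|>\lambda/4$, then $g(m)\ge\lambda^3/16$, and Young's inequality bounds it by $\lambda^3/64+C(\beta^{2s}+\langle\Delta\rangle^2)$. So (A.10) holds in both cases.

Suppose now that $|\Delta|$ and $|m-m^*|$ are both at most $\lambda/4$. Let $u$ be within $\lambda/2$ of an endpoint of $C^*$. The Taylor polynomial of $f$ at $u$ of degree $\lceil s\rceil-1$ approximates $f(u+z)$ within $C|z|^s$ for every real $z$. For $|z|\le\lambda/2$ this follows from the Hölder condition, and for larger $z$ from boundedness. Thus $f_\beta=K_\beta*f$ satisfies $|f_\beta(u)-f(u)|\le C\beta^s$. Moreover $f$ is Lipschitz near both endpoints, since $s\ge1$. The identity
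$$R=\int_{m^*}^m\big[f_\beta(u+h)-f(u+h^*)-f_\beta(u-h)+f(u-h^*)\big]du$$
therefore gives
$$|R|\le C|m-m^*|(\beta^s+|\Delta|)\le\tfrac\lambda4(m-m^*)^2+C(\beta^{2s}+\Delta^2).$$
This proves (A.10).

**Part (b): fluctuations of the center criterion.** We have $|U_{m,h}|\le2\|K\|_{L^1}$ and
$$U_{m,h}=\int_{m^*}^m[K_\beta(u+h-y)-K_\beta(u-h-y)]\,du .$$
By Minkowski's inequality, its $L^2(dy)$ norm is at most $2|m-m^*|\beta^{-1/2}\|K\|_{L^2}$. Hence
$$PU_{m,h}^2\le C\,\mathbb E\langle m-m^*\rangle^2/\beta\le CG(m)/\beta .$$
Combining (A.1) and (A.10), for all $(m,h)$,
$$|P_nU_{m,h}+G(m)|\le\tfrac12G(m)+C\big(\beta^{2s}+\mathbb E\langle h-h^*\rangle^2+v/\beta\big).$$
Apply this to both sides of $P_nU_{\tilde m,\tilde h}\ge P_nU_{m^\circ,\tilde h}$ and use (A.9). This proves (b). ∎

### A.5 Proof of Theorem 2

Fix a minimizing index $j$, and let $r$ be the right side of the theorem with $C=1$. We may assume $r\le1/2$. Define $v_M,v_H$ and $v=v_M+v_H$ for $(\mathcal M_j,\mathcal H_j)$, so that $v_M,v_H\le1$.

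We first find a deterministic $\beta\in\mathcal B$ such that $G(m_{j\beta})\le Cr$ with high probability. Outside regime (S), take $\beta=0$ and use Proposition 2(a). In regime (S), we have $1/n\le v\le2$, so some $\beta\in\mathcal B$ is within a factor two of $v^{1/(2s+1)}$. Proposition 2(b) then applies, and
$$\beta^{2s}+v/\beta\le Cv^p\le C(v_M^p+\sqrt{v_H}).$$

Condition on $\mathcal D_1$. Proposition 2(a), with a single center, gives $\mathcal E(m_{j\beta},h_{j\beta})\le Cr$.

Condition also on $\mathcal D_2$. Both classes in step 3 have at most $N$ elements, and their product contains this pair. Proposition 2(a) with $p_0=1/2$ gives $\mathcal E(\hat m,\hat h)\le Cr$. Lemma 3 completes the proof. ∎

### A.6 Proof of Corollary 1

Enumerate the functions that take rational values on finitely many disjoint dyadic cubes, are constant on each cube, and equal one elsewhere. They are dense for convergence in $P_X$-probability, for every $P_X$. Take $J=1$, let $\mathcal M$ consist of the first $n$ of them, and let $\mathcal H$ consist of the first $n$ positive ones. Since $G(m)\le L\|m-m^*\|$, we have $\min_{\mathcal M\times\mathcal H}\mathcal E\to0$.

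Markov's inequality gives $\mathbb Eh^*\le\mathbb E|Y|/\alpha$. By Lemma 2(b), (D2) holds at almost every $x$ with some $\lambda(x)>0$. Take the largest admissible value of the form $1/k$. This is measurable because (D2) can be checked on rational $(m,h)$.

Proposition 1 is pointwise, so it holds with $\lambda(x)$. For $p_0=1/2$, the constants in (A.6) and (A.8) do not involve $\lambda$. The argument leading to (A.7) and (A.5) therefore gives, for any fit with $\beta=0$,
$$\mathbb E[\lambda(X)\langle\tilde h-h^*\rangle]\le C(\mathcal E^\circ+\sqrt v).$$
For every $\eta>0$,
$$\|\tilde h-h^*\|\le\mathbb P(\lambda(X)<\eta)+\eta^{-1}\mathbb E[\lambda(X)\langle\tilde h-h^*\rangle].$$
Take $t=\log n$, so that $v\to0$ in all three fitting steps. Together with (A.8), these bounds show that $\mathcal E(\tilde m,\tilde h)\to0$ in probability whenever $\mathcal E^\circ\to0$ in probability.

Apply this to steps 1, 2 and 3 in turn, following the candidate with $\beta=0$. Lemma 3 then gives $\langle\hat q-1\rangle+\mathrm{CE}+\mathrm{LE}\to0$ in probability, which proves (i). For (ii), take $\Lambda_n=\{x:|\hat c(x)-\tau|\le\sqrt{\mathrm{CE}}\}$ and use Markov's inequality. For (iii), use $h^*\ge h_0$. ∎

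### A.7 Proofs of Theorem 3(i) and Proposition 3

**Theorem 3(i).** Every subset of $\Sigma(a,B)$ contains a sup-norm $\delta$-net of log-cardinality at most $C\delta^{-d/a}$ [24, Theorem 2.7.1]. Take $J=1$. Let $\mathcal M$ be a $\delta$-net of $\Sigma(a,B)$, and let $\mathcal H$ be an $\epsilon$-net of the positive members of $\Sigma(b,B)$, where
$$\delta=n^{-a/(\gamma a+d)},\qquad\epsilon=n^{-b/(2b+d)}.$$
Then
$$\min_{\mathcal M\times\mathcal H}\mathcal E\le B\delta^\kappa+\epsilon,\qquad\frac{\log|\mathcal M|}n\le C\delta^\gamma,\qquad\frac{\log|\mathcal H|}n\le C\epsilon^2 .$$
Since $\gamma p=\kappa$ and $N=O(\log n)$, integrating Theorem 2 over $t$ gives the bound $C(\delta^\kappa+\epsilon)=C\rho_n$. ∎

**Proposition 3.** Let $\mathcal Q_k$ consist of the functions that, on each of the $2^{kd}$ dyadic subcubes of $[0,1]^d$, are polynomials of degree below $\bar a$ with coefficients in $n^{-1}\mathbb Z\cap[-n,n]$. Use all pairs
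$$\mathcal M=\mathcal Q_k,\qquad\mathcal H=\{\max(h,1/n):h\in\mathcal Q_l\},\qquad0\le l\le k\le\lceil\log_2n\rceil .$$
We have $\log|\mathcal Q_k|\le C2^{kd}\log n$. For large $n$, Taylor expansion and rounding approximate $m^*$ within $C(2^{-ka}+1/n)$ and $h^*$ within $C(2^{-lb}+1/n)$.

Choose $2^l\asymp(n/\log n)^{1/(2b+d)}$, $2^{k_0}\asymp(n/\log n)^{1/(\gamma a+d)}$ and $k=\max(k_0,l)$. If $k=l$, the center complexity term is dominated by the radius term because $p\ge1/2$. In either case, integrating Theorem 2 gives $C\rho_{n/\log n}$.

For the running time, note that both classes are products over their cubes. In step 1, $T(h,h')$ is therefore a sum over level-$l$ cubes, and each summand depends only on the restrictions of $h,h'$ to its cube. The min–max problem splits over these cubes, each with polynomially many pairs. Every maximization over centers splits further over level-$k$ cubes, each with polynomially many candidates. Step 2 splits in the same way, and step 3 involves only $N=O(\log^3n)$ centers and radii. ∎

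## Appendix B. Proof of the Lower Bound

We prove Theorem 3(ii) by Assouad's method. To treat coverage alone, we add a nuisance parameter that leaves the shortest interval unchanged but alters the mass of other intervals. Throughout, $\alpha<1/2<\tau$, and $\delta$ is smaller than a sufficiently small constant.

### B.1 A Family of Unimodal Densities

Put $U=[1/2,3/2]$. We extend any function on $U$ continuously to $[0,\infty]$ by making it linear on $[0,1/2]$ and on $[3/2,5/2]$, and zero at $0$ and on $[5/2,\infty]$. Let $\Theta$ be the extension of the constant $1$.

Set $w=\delta$ in regime (M) and $w=\delta^{1/s}$ in regime (S), so that $\delta\le w\le1/8$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$, vanishes off $[-4,4]$, and has $|\chi'|\le1/2$. For $|t-1|\le\delta$, the *profile of order $k\ge1$ with zero $t$* is the extension of
$$Z_t(y)=\int_t^y\operatorname{sgn}(\zeta_t(u))\,|\zeta_t(u)|^{k-1}du,\qquad\zeta_t(u)=u-1-(t-1)\,\chi\Big(\frac{u-1}w\Big),\qquad y\in U.$$
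We have $\zeta_t(t)=0$ and $1/2\le\zeta_t'\le3/2$. Thus $Z_t$ is convex on $U$, with $Z_t(y)\asymp|y-t|^k$ there. Also $|Z_t'|\le2$ almost everywhere.

Consider two zeros $t,t'$, with $k=2$ in regime (S). On $U$, the difference $Z_t'-Z_{t'}'$ is supported in $|y-1|\le4w$ and bounded by $C\delta^{k-1}$. It follows that $|Z_t-Z_{t'}|\le C\delta^{k-1}w$ on $U$. The slopes of the linear extensions differ by the same order. Hence
$$\int_0^\infty(Z_t'-Z_{t'}')^2\le C\delta^{2k-2}w,\tag{B.1}$$
which equals $C\delta^\gamma$ when $k=\kappa$. In regime (S), $Z_t'=\zeta_t$ has bounded $s$-Hölder norm on $U$, because $\delta=w^s$.

Let $\varphi$ equal $\tau-\alpha/2$ on $[0,1/2)$, $\alpha/2$ on $U$, $\alpha/4$ on $(3/2,5/2]$, and zero beyond. Its integral is $1/2$, and its integral over $[0,1]$ is $\tau/2$.

Take profiles $Z_\pm$ with zeros $t_\pm$, a nuisance $\xi=(\xi_+,\xi_-)\in[1,2]^2$, and a small constant $\varepsilon=\varepsilon(\alpha)>0$. Define
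$$f_\xi(\pm y)=\varphi(y)-\frac\alpha4(t_++t_--2)\,\Theta'(y)-\varepsilon\,\xi_\pm Z_\pm'(y),\qquad y>0.\tag{B.2}$$
Each half-line has mass $1/2$. For small $\varepsilon$ and $\delta$, the density is nonincreasing in $|y|$ on each half-line, and it lies in $[\alpha/8,2]$ on its support $[-5/2,5/2]$. It exceeds $\alpha/2$ inside $[-t_-,t_+]$ and is below $\alpha/2$ outside. For $y_\pm\in U$, integration gives
$$P_\xi([-y_-,y_+])=\tau+\frac\alpha2(y_++y_--t_+-t_-)-\varepsilon\xi_+Z_+(y_+)-\varepsilon\xi_-Z_-(y_-).\tag{B.3}$$
So $[-t_-,t_+]$ is a density level set of mass $\tau$, and it is the shortest interval for every $\xi$. Thus $m^*=(t_+-t_-)/2$ and $h^*=(t_++t_-)/2$. Assumption 1 holds by Lemma 2(a).

We use profiles of orders $(\kappa,\kappa)$, or of orders $(\kappa,2)$ when $\kappa<2$. In both cases (B.3) gives $g(m)\asymp|m-m^*|^\kappa$ for $|m-m^*|\le1/4$. For any other $m$, let $I=[m-h^*,m+h^*]$. Since $I$ and $C^*$ have equal length,
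$$g(m)=\int_{I\triangle C^*}|f_\xi-\alpha/2|\ge\varepsilon\min_\pm Z_\pm(t_\pm-1/4)\ge c .$$
Therefore $g(m)\asymp\langle m-m^*\rangle^\kappa$ for all $m$. Assumption 2 and the upper bound on $g$ in the definition of $\mathcal P$ hold for small $\lambda$ and large $B$.

### B.2 Small Loss Identifies the Interval

For an interval $I$, let $\ell(I)$ be the average over $\xi\in\{1,2\}^2$ of either pointwise loss: $|P_\xi(I)-\tau|$, or the integrand of OS.

**Lemma 4.** *There is $c>0$ such that either $\ell(I)\ge c$, or $I$ is a bounded interval with center $m$ and radius $h$ satisfying $\ell(I)\ge c\langle h-h^*\rangle$. In the latter case, if both profiles have order $\kappa$, then also $\ell(I)\ge c\langle m-m^*\rangle^\kappa$.*

*Proof.* For the one-sided loss, empty and unbounded intervals have loss at least $\tau$. If $h\le h^*$, use (A.4). If $h>h^*$, the loss is at least $(g(m)-L\langle\Delta\rangle)_++\langle\Delta\rangle$ by (A.2). In both cases it is at least $c(g(m)+\langle\Delta\rangle)$.

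For the coverage loss, suppose that $\ell=\ell(I)$ is small. Each $\xi\in\{1,2\}^2$ has $|P_\xi(I)-\tau|\le4\ell$. Since $\tau>1/2$, the interval must meet both half-lines, so its endpoints are $-y_-$ and $y_+$ with $y_\pm\in[0,\infty]$. Changing $\xi_\pm$ from $1$ to $2$ changes $P_\xi(I)$ by $-\varepsilon Z_\pm(y_\pm)$. Hence
$$\varepsilon Z_\pm(y_\pm)\le8\ell.\tag{B.4}$$
It follows that $y_\pm$ is within $C\ell^{1/\max(\kappa,2)}$ of $0$, of $t_\pm$, or of $[5/2,\infty]$. The mass of $I$ on that half-line is accordingly within $C(\ell^{1/\max(\kappa,2)}+\delta)$ of $0$, $\tau/2$ or $1/2$.

Because $1/2<\tau<1$, the only sum of two of these three numbers that equals $\tau$ is $\tau/2+\tau/2$. For small $\ell$ and $\delta$, both $y_\pm$ must therefore be close to $t_\pm$ and lie in $U$. Now (B.3) and (B.4) give $\alpha|h-h^*|\le20\ell$. If both orders equal $\kappa$, then (B.4) also gives $|m-m^*|^\kappa\le\max_\pm|y_\pm-t_\pm|^\kappa\le C\ell$. ∎

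### B.3 Proof of Theorem 3(ii)

Let $X$ be uniform on $[0,1]^d$. Fix a smooth function $\phi$ with values in $[0,1]$, supported in $(0,1)^d$ and equal to one on $[1/4,3/4]^d$. For parameters $(a',\gamma')$ given below and a small constant $c_0$, put
$$\nu=\lceil n^{1/(\gamma'a'+d)}\rceil,\qquad\delta=c_0\nu^{-a'},\qquad\theta_\sigma(x)=\delta\sum_{j\in\{0,\dots,\nu-1\}^d}\sigma_j\,\phi(\nu x-j),$$
where $\sigma_j\in\{-1,1\}$. Then $\theta_\sigma\in\Sigma(a',1)$. At each $x$ we use the density (B.2), according to one of three families.

| Family | Used when | Orders of $(Z_-,Z_+)$ | $(t_-,t_+)$ | $(m^*,h^*)$ | $(a',\gamma')$ |
|---|---|---|---|---|---|
| I | always | $(\kappa,\kappa)$ | $(1-\theta_\sigma,\,1+\theta_\sigma)$ | $(\theta_\sigma,\,1)$ | $(a,\gamma)$ |
| II | $\kappa\ge3/2$ | $(\kappa,\kappa)$ | $(1+\theta_\sigma,\,1+\theta_\sigma)$ | $(0,\,1+\theta_\sigma)$ | $(b,2)$ |
| III | $\kappa<3/2$, $a\le b$ | $(\kappa,2)$ | $(1,\,1+\theta_\sigma)$ | $(\theta_\sigma/2,\,1+\theta_\sigma/2)$ | $(b,2)$ |

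By Section B.1, each of these laws belongs to $\mathcal P$ for every measurable choice of $\xi(x)\in\{1,2\}^2$. In Family III, $m^*\in\Sigma(a,B)$ because $a\le b$.

**Averaging the nuisance.** Partition $[0,1]^d$ into $Q$ cells of equal volume, and draw $\xi$ uniformly from $\{1,2\}^2$, independently on each cell. With probability at least $1-(4n+1)^2/Q$, the sample covariates and the test covariate fall in distinct cells. On that event their nuisances are independent.

The density is affine in $\xi$ and the losses are bounded. Letting $Q\to\infty$, the worst-case risk is therefore at least
$$\operatorname*{avg}_\sigma\int_{[0,1]^d}\mathbb E_\sigma\,\ell_{\sigma,x}(\widehat C(x))\,dx.\tag{B.5}$$
Here the data are i.i.d. from the law with $\xi\equiv(3/2,3/2)$, and $\ell_{\sigma,x}$ is the averaged loss of Lemma 4 at $x$.

**Testing one cube.** Let $\sigma,\sigma'$ differ only in coordinate $j$. Their conditional densities differ only on the $j$-th cube. By (B.1) and (B.2), the squared $L^2$ distance between them there is at most:

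- $C\delta^\gamma$ in Family I, where $t_++t_-$ is constant;
- $C(\delta^2+\delta^\gamma)$ in Family II, where $\gamma\ge2$;
- $C(\delta^2+\delta^3)$ in Family III, where $w=\delta$.

Each bound is at most $C\delta^{\gamma'}$. The densities are at least $\alpha/8$ on their common support. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, the divergence between the two sample laws is at most
$$Cn\nu^{-d}\delta^{\gamma'}\le Cc_0^{\gamma'}.$$
For small $c_0$, Pinsker's inequality bounds their total variation distance by $1/2$.

**Separation.** Let $x$ lie in the part of the $j$-th cube where $\phi(\nu x-j)=1$. The two centers differ by $2\delta$ in Family I, and the two radii differ by at least $\delta$ in Families II and III. By Lemma 4, every interval $I$ satisfies
$$\ell_{\sigma,x}(I)+\ell_{\sigma',x}(I)\ge c\eta,$$
where $\eta=\delta^\kappa$ in Family I and $\eta=\delta$ otherwise. The total variation bound then gives
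$$\mathbb E_\sigma\ell_{\sigma,x}(\widehat C(x))+\mathbb E_{\sigma'}\ell_{\sigma',x}(\widehat C(x))\ge c\eta/2 .$$
These parts of the cubes have total volume $2^{-d}$, so (B.5) is at least a constant times $\eta$.

Family I gives $\eta\asymp n^{-\kappa a/(\gamma a+d)}$, and Family II or III gives $\eta\asymp n^{-b/(2b+d)}$. The larger of the two is at least a constant times $\rho_n$. This proves both bounds. ∎
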